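\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\bf Minimax Wavelet Estimation of a Slope in Quantile Regression with Many Functional Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately one slope function can be estimated in partial functional linear quantile regression with many functional predictors. The number of predictors and the resolution of the curves may exceed the sample size, the covariance of the curves is unknown and ill-posed, and the errors need no moments. Our estimator corrects the wavelet sparse group lasso and then selects coefficients level by level. Over Besov balls, its squared error is the exact single-predictor rate plus a power of the sparse estimation error of the other slopes. A matching lower bound gives the sparsity at which the other predictors begin to matter. Beyond that point one can adapt to the smoothness or to the sparsity, but not to both. For spatially homogeneous slopes we also give a polynomial-time estimator with a slower second term, which agrees with a low-degree lower bound up to logarithms.
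\end{abstract}

\noindent{\it Keywords:} Functional data analysis; Sparse group lasso; Besov space; Debiasing; Minimax rate; Semidefinite programming

\section{Introduction}
Regression of a scalar outcome on a curve is a basic tool of functional data analysis. In its simplest form,
\begin{equation}\label{flm}
y=\alpha+\int_0^1x(t)\beta(t)\,dt+\varepsilon .
\end{equation}
Recovering $\beta$ is an inverse problem, because the curves vary little at fine scales. Optimal rates over ellipsoids and similar classes are due to \citet{HH} and \citet{CaJ}, with adaptive versions in \citet{CoJ} and quantile versions in \citet{Kato}. Slopes with local features call for wavelets \citep{ZOR} and Besov balls. For Gaussian sequence inverse problems, \citet{JP} attained the exact rates over such balls adaptively.

Imaging studies record many curves per subject, which leads to the model
\begin{equation}\label{model}
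y=\alpha+\bm u^T\bm\gamma+\sum_{l=1}^m\int_0^1x_l(t)\beta_l(t)\,dt+\varepsilon .
\end{equation}
\citet{Yu} fitted (\ref{model}) by composite quantile regression on $N$ wavelet coefficients per curve, with a sparse group lasso penalty. Their main theorem states that, for slopes of Sobolev smoothness $d$,
\begin{equation}\label{old}
\|\hat\beta_l-\beta_l\|_2^2=O_p(N/n)+o_p(N^{-2d}).
\end{equation}
It takes $m$ fixed, $N=o(n)$ and a well-conditioned design, and it gains nothing from either kind of sparsity. Its design conditions also need repair: their (A2) makes the trace of the Gram matrix at least $c_1mN$, while their (A3) keeps that trace bounded.

Later work has mainly concerned all slopes together. \citet{FGQ} bounded the estimation error with many functional predictors. \citet{GLH} and \citet{WLZ} obtained minimax prediction rates after consistent variable selection. For vector covariates, the sparse group lasso was analysed by \citet{CZZ} and \citet{LZY}, and sparse-group smoothed quantile regression by \citet{LW}. The closest work on a single component is that of \citet{GMW}. In additive models with Gaussian errors, they debias a group lasso and smooth it again. This attains the single-component rate when fewer than $\sqrt n$ components are active and certain projections between covariates are sparse. In a partially linear additive model, \citet{YLC} give a rate for a smooth component that contains the whole squared error of the sparse part. Neither model is ill-posed. For one coordinate of a sparse linear model, the effect of an unknown design was identified by \citet{CG}.

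In this article we find the minimax rate for the loss in (\ref{old}). Suppose the other slopes have $s_1$ nonzero wavelet coefficients, spread over $s_2$ predictors. Under the conditions of Theorem \ref{minimax}, the rate is
\begin{equation}\label{new}
r_n+\Big(\frac{s_1\log n+s_2\log m}{n}\Big)^{2d'/(d'+a)} .
\end{equation}
Here $r_n$ is the rate in model (\ref{flm}) over a Besov ball $B^d_{p,q}$, $a$ is the degree of ill-posedness, and $d'=d-(1/p-1/2)_+$.

The paper makes four contributions. First, we give an upper bound that improves (\ref{old}) and covers growing $m$, large $N$, ill-posed designs and the Besov scale. It is adaptive with no logarithmic loss, and it needs neither a sparse inverse covariance nor a minimal signal strength. Second, we prove that (\ref{new}) cannot be improved. Third, we show that adaptation to both smoothness and sparsity is impossible when the second term dominates. Fourth, since the optimal estimator may be expensive to compute, we give a polynomial-time estimator and evidence that its rate is the best available in polynomial time.

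Section 2 defines the estimator, and Section 3 states the statistical results. Computation is treated in Section 4 and open questions in Section 5. The proofs are in the Appendix.

\section{Corrected Wavelet-based Sparse Group Lasso}
We begin with the wavelet notation and then construct the estimator in three steps.

\subsection{Background on Wavelets and Besov Balls}
Let $\psi_1,\psi_2,\dots$ be an orthonormal wavelet basis of $L^2[0,1]$, ordered from coarse to fine. The levels are $I_0=\{1\}$ and $I_j=\{2^{j-1}+1,\dots,2^j\}$. Write $b_{l\nu}=\int\beta_l\psi_\nu$. A subscripted set denotes a subvector, and $\|\cdot\|$ is the Euclidean norm. For $0<p,q\le\infty$, we say that $\beta_l\in B^d_{p,q}(R)$ if the sequence
\[
R_j=2^{j(d+1/2-1/p)}\|\bm b_{l,I_j}\|_p,\qquad j\ge0,
\]
has $\ell_q$ norm at most $R$. Put $\pi=(1/p-1/2)_+$ and $d'=d-\pi$. On this ball,
\begin{equation}\label{level}
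\|\bm b_{l,I_j}\|\le R2^{-jd'} .
\end{equation}

Each curve $x_l$ is recorded through $N=2^J$ numbers $v_{l\nu}$. These are either the integrals $\int x_l\psi_\nu$ or their discrete wavelet transform approximations. Given scales $\sigma_{l\nu}>0$, put $z_{l\nu}=v_{l\nu}/\sigma_{l\nu}$ and $\theta_{l\nu}=\sigma_{l\nu}b_{l\nu}$. Let $\bm u\in\mathbb R^{q_0}$ and $\bm z=(1,\bm u^T,(z_{l\nu}))^T\in\mathbb R^D$. We call the first $q_0+1$ coordinates free and the others functional. Model (\ref{model}) becomes
\[
y=\bm z^T(\alpha,\bm\gamma,\bm\theta)+\varepsilon^*+\varepsilon,
\]
where $\varepsilon^*$ collects the truncation and quadrature errors. We set $\eta=(\E|\varepsilon^*|^4)^{1/4}$.

\subsection{Model Estimation}
We have $2n$ observations, split into two halves. Fix $0<\tau_1<\dots<\tau_K<1$, and let $\rho_\tau(x)=x(\tau-\mathbf 1\{x<0\})$. For a vector $\bm h$ with functional blocks $\bm h_1,\dots,\bm h_m$, define
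\[
\lambda_1^2=\frac{\log(eN)}n,\qquad\lambda_2^2=\frac{\log(mn)}n,\qquad
P(\bm h)=\lambda_1\sum_l\|\bm h_l\|_1+\lambda_2\sum_l\|\bm h_l\|,
\]
and $\|\bm h\|_*=P(\bm h)+\lambda_2\|\bm h\|$.

{\it Step 1: pilot.} On the first half, compute
\begin{equation}\label{pilot}
(\check{\bm\alpha},\check{\bm\gamma},\check{\bm\theta})\in\arg\min\ \frac1{nK}\sum_{k=1}^K\sum_{i=1}^n
\rho_{\tau_k}\{y_i-\bm z_i^T(\alpha_k,\bm\gamma,\bm\theta)\}+\mu_1P(\bm\theta).
\end{equation}
This is the estimator of \citet{Yu}, applied to standardized coefficients.

{\it Step 2: correction.} Fix a slope $l$, and let $N_0=2^{J_0}$ be the largest power of two not exceeding $\min(N,n)$. Let $\bm E$ be the $N_0\times D$ matrix that extracts the coordinates $(l,1),\dots,(l,N_0)$. The complexity of a set $A\subset\{1,\dots,N_0\}$ is
\[
w(A)=\sum_{j:\,A\cap I_j\neq\emptyset}|A\cap I_j|\log\frac{e2^j}{|A\cap I_j|}.
\]
Let $\bm Z$ be the $n\times D$ design matrix of the second half. For an $N_0\times n$ matrix $\bm W$, put $\bm G=\bm W\bm Z/n-\bm E$. Let $\mathcal C(\bm W)$ be the least $c$ such that
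\begin{equation}\label{weights}
\|\bm W\|_{\op}\le c\sqrt n,\qquad
\|(\bm G\bm h)_A\|\le c\big\{\|\bm h\|_*+\sqrt{w(A)/n}\,\|\bm h\|\big\}\quad\text{for all }\bm h,\,A .
\end{equation}
Choose $\bm W$, as a function of $\bm Z$, to minimize the convex function $\mathcal C$. Let $\check\varepsilon_{ik}=y_i-\bm z_i^T(\check\alpha_k,\check{\bm\gamma},\check{\bm\theta})$ be the residuals on the second half, and let $\varsigma_n=(\log n/n)^{1/4}$. Define
\begin{gather*}
\Psi_i=\frac1K\sum_k(\tau_k-\mathbf 1\{\check\varepsilon_{ik}<0\}),\qquad
\hat f=\frac1{2nK\varsigma_n}\sum_{i,k}\mathbf 1\{|\check\varepsilon_{ik}|\le\varsigma_n\},\\
\tilde{\bm\theta}=(\check\theta_{l\nu})_{\nu\le N_0}+\frac{\bm W\bm\Psi}{n\hat f},
\end{gather*}
with $\tilde{\bm\theta}=0$ if $\hat f=0$.

Corrections of this type go back to \citet{ZZ} and \citet{JM}. Operator-norm constraints for a group of coefficients appear in \citet{MZ}. Constraint (\ref{weights}) treats all sets $A$ at once, so that $A$ may afterwards be chosen from the data.

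{\it Step 3: selection.} Given $\delta\ge0$, let $\mathrm{pen}(A)=\mu_2\{w(A)/n+\delta^2\mathbf 1(A\ne\emptyset)\}$, and put
\begin{equation}\label{select}
\hat A_j\in\arg\max_{A\subset I_j}\big\{\|\tilde{\bm\theta}_A\|^2-\mathrm{pen}(A)\big\},\qquad
\hat\beta_l=\sum_{j\le J_0}\sum_{\nu\in\hat A_j}\frac{\tilde\theta_\nu}{\sigma_{l\nu}}\psi_\nu .
\end{equation}
For $\delta=0$ this is complexity penalization in the manner of \citet{BM} and \citet{JP}. The charge $\delta^2$ guards against the bias left by Step 2.

\section{Asymptotics}
The numbers $m$ and $N$, the slopes and the design may all change with $n$. Let $s$ be the number of nonzero slopes, and measure the overall sparsity by
\[
\Delta=(1+s)\lambda_2^2+\sum_{l\le m}\sum_{\nu\le N}\min(\lambda_1^2,\lambda_1|\theta_{l\nu}|).
\]
The constants $M,K,q_0,a,d,p,q,R$ are fixed. We use five conditions.
\begin{enumerate}
\item[] {\bf B1.} The observations are i.i.d., and $\varepsilon$ is independent of all covariates. Its distribution function $F$ has a density $f$ that is bounded by $M$ and $M$-Lipschitz. Also $f(\xi_k)\ge1/M$ at each $\xi_k=F^{-1}(\tau_k)$.
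\item[] {\bf B2.} The eigenvalues of $\bm\Sigma=\E\bm z\bm z^T$ are at least $1/M$, and $\E\exp\{(\bm h^T\bm z)^2/M^2\}\le2$ for all unit vectors $\bm h$.
\item[] {\bf B3.} The scales of the slope of interest satisfy $1/M\le2^{ja}\sigma_{l\nu}\le M$ for $\nu\in I_j$, $j\le J$, where $a\ge0$.
\item[] {\bf B4.} That slope lies in $B^d_{p,q}(R)$, and $d'>0$.
\item[] {\bf B5.} $\lambda_1+\Delta+\eta\to0$.
\end{enumerate}
Condition (B1) allows Cauchy errors. Conditions (B2) and (B3) are our random-design replacement for (A2) and (A3) of \citet{Yu}, whose well-conditioned case corresponds to $a=0$. They hold for centered Gaussian curves such that $\mathrm{Var}(\sum_l\int x_lg_l)$ is equivalent to $\sum_l\|g_l\|^2_{H^{-a}}$, given sufficiently regular wavelets and independent Gaussian scalars. The wavelets need not diagonalize the covariance.

The single-predictor rate is
\[
r_n=\begin{cases}
n^{-2d/(2d+2a+1)},&d'>2a\pi,\\
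(\log n/n)^{d'/(d'+a)}(\log n)^{(1-p/q)_+},&d'=2a\pi,\\
(\log n/n)^{d'/(d'+a)},&d'<2a\pi .
\end{cases}
\]
These are the dense, critical and sparse zones of \citet{JP}. Comparing exponents shows that, in every zone,
\begin{equation}\label{free}
(\log n/n)^{d'/(d'+a)}=O(r_n).
\end{equation}

\begin{thm}\label{upper}
Assume (B1)--(B5). Let $\mu_1$ exceed a constant depending on $(M,K,q_0)$, and let $\mu_2$ exceed a constant depending on $(M,K,q_0,\mu_1)$. Let $t\ge\log n$ and $\delta_0^2=\Delta^2+\eta^2+t/n$. Take any $\delta\ge0$, with $\delta=0$ if $a=0$. For large $n$, with probability at least $1-C/n$,
\begin{equation}\label{main}
\|\hat\beta_l-\beta_l\|_2^2\le C\Big\{\min\Big(r_n,\frac{N_0^{2a+1}}n\Big)+\delta^{\frac{2d'}{d'+a}}+N_0^{2a}(\delta_0^2-\delta^2)_+\Big\}+\sum_{\nu>N_0}b_{l\nu}^2 .
\end{equation}
If $t\ge\log(mn)$, one such event serves for all $l$ that satisfy (B3) and (B4). If moreover $\delta\ge\delta_0$, then on that event $\hat\beta_l=0$ whenever $\beta_l=0$.
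\end{thm}

By (\ref{level}), the last term of (\ref{main}) is $O(N_0^{-2d'})$. To evaluate $\Delta$, we show in the Appendix that a slope satisfying (B3) and (B4) with $d+a>1/2$ has
\begin{equation}\label{Delta}
\sum_{\nu\le N}\min(\lambda_1^2,\lambda_1|\theta_{l\nu}|)\le C\lambda_1^{4(d+a)/(2d+2a+1)} .
\end{equation}
This is $o(n^{-1/2})$ when $N$ grows at most polynomially.

Consider now the regime of \citet{Yu}: fixed $m$, $a=0$, fixed Sobolev slopes with $d>1/2$, and $\log n\le N=o(n)$. Suppose $\eta^2$ has the order $o(N^{-2d})$ of the truncation error. Then (\ref{main}) gives
\[
\|\hat\beta_l-\beta_l\|_2^2=O_p\big\{\min\big(N/n,\ n^{-2d/(2d+1)}\big)\big\}+o_p(N^{-2d}).
\]
This is never worse than (\ref{old}), and it does not deteriorate as the grid becomes finer. The last assertion of Theorem \ref{upper} also yields consistent selection of predictors, provided each nonzero $\|\beta_l\|_2^2$ exceeds the bound (\ref{main}).

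We turn to optimality. Take $\sigma_{l\nu}=2^{-ja}$ for $\nu\in I_j$, and take $M$ large enough for (B1) and (B2) to admit Gaussian laws with variances and eigenvalues in $[1/2,2]$. Let $\mathcal M$ be the class of models such that
\begin{itemize}
\item (B1) and (B2) hold, $\eta\le n^{-1/2}$, and $\beta_1\in B^d_{p,q}(R)$;
\item at most $s_2$ of $\beta_2,\dots,\beta_m$ are nonzero, and together they have at most $s_1$ nonzero coefficients, all with $\nu\le N$.
\end{itemize}
Let $\mathcal M'$ be the class in which these $s_2$ slopes instead lie in $B^d_{p,q}(R)$. For $1\le s_2\le s_1$ and $s_2<m$, put
\[
\Delta_*=\frac{s_1\log n+s_2\log m}n,\qquad r_n^*=r_n+\Delta_*^{2d'/(d'+a)} .
\]

\begin{thm}\label{minimax}
Suppose $d'>0$, $d'+a>1/2$, $n\le N\le n^M$, $s_2N\ge n^{1/M}s_1^2$ and $\Delta_*\to0$. If $a>0$, let $\delta$ be a large constant multiple of $\Delta_*+\sqrt{\log n/n}$. If $a=0$, let $\delta=0$. Then
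\begin{gather*}
\sup_{\mathcal M}\Pr\big(\|\hat\beta_1-\beta_1\|_2^2>Cr_n^*\big)\to0,\\
\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \sup_{\mathcal M}\Pr\big(\|\bar\beta-\beta_1\|_2^2\ge cr_n^*\big)\ge1/64,
\end{gather*}
where $\bar\beta$ ranges over all estimators. If $\log m\ge n^{1/(2d+2a+1)}\log n$, both statements also hold for $\mathcal M'$, with $s_1=s_2$ and without the condition on $s_2N$.
\end{thm}

Let $N_*=n^{1/(2d+2a+1)}$. For $p\ge2$, the rate $r_n$ is attainable over $\mathcal M$ if and only if
\[
s_1\log n+s_2\log m=O\big(\sqrt{nN_*}\big).
\]
This exceeds the usual $\sqrt n$ limit of debiasing by a power of $n$. In the sparse zone the threshold is $\sqrt{n\log n}$ instead.

The estimator does not use $(d,p,q,R)$, but for $a>0$ it uses an upper bound on the sparsity. The next theorem shows that this cannot be avoided. It is a statistical counterpart of the observation of \citet{Bak} that deterministic regularization needs the noise level.

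\begin{thm}\label{adapt}
In the setting of Theorem \ref{minimax}, let $a>0$ and $r_n^*/r_n\to\infty$. Suppose $\|\bar\beta-\beta_1\|_2^2=o_p(r_n^*)$ uniformly over the members of $\mathcal M$ with $\beta_2=\dots=\beta_m=0$. Then there are members of $\mathcal M$ with $\beta_1=0$ under which $\Pr(\|\bar\beta\|_2^2\ge cr_n^*)\to1$.
\end{thm}

The zero slope lies in every ball of greater smoothness, and there the minimax rate is $o(r_n^*)$. Hence no estimator is rate optimal for all smoothness and sparsity levels at once.

\section{Implementations}
Step 1 is a second-order cone program \citep{Yu}, and Step 3 needs only sorting. Step 2 is convex, but it has exponentially many constraints. This section describes what can be done in polynomial time.

\subsection{Three Tractable Cases}
The proof of Theorem \ref{upper} applies to any $\bm W$ that depends only on $\bm Z$ and has bounded $\mathcal C(\bm W)$.

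If $mN=o(n)$, as in \citet{Yu}, take $\bm W=n\bm E(\bm Z^T\bm Z)^{-1}\bm Z^T$. Then $\bm G=0$. Also $\|\bm W\|_{\op}\le C\sqrt n$ with probability at least $1-2e^{-cn}$, since with that probability the least singular value of $\bm Z$ is at least $c\sqrt n$ \citep[Theorem 4.6.1]{Ver}.

If $\bm\Sigma$ is known, take $\bm W=\bm E\bm\Sigma^{-1}\bm Z^T$; see Lemma \ref{feas}.

If $\Delta+\eta^2\le n^{-1/2}$, replace the second constraint of (\ref{weights}) by $\|\bm G\bm h\|_\infty\le c\|\bm h\|_*$ for all $\bm h$. This bounds the dual norm of each row of $\bm G$, which gives a semidefinite program of polynomial size. Its value is bounded, because $w(\{\nu\})\le2n\lambda_2^2$. For the vector $\bar{\bm h}$ of Lemma \ref{corr}, it yields $\|(\bm G\bar{\bm h})_A\|\le C\sqrt{|A|/n}\le C\sqrt{w(A)/n}$. Theorem \ref{upper} therefore remains true.

\subsection{A Semidefinite Program beyond $\sqrt n$}
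Let $\bm G_j$ consist of the rows of $\bm G$ in $I_j$. Minimize $c$ over $c$, $\bm W$ and symmetric matrices $\bm U_j$, $j\le J_0$, subject to
\begin{equation}\label{sdp}
\bm W\bm W^T\preceq cn\bm I,\qquad
\bm G_j^T\bm G_j\preceq\frac{c2^j}n\bm I+\bm U_j,\qquad
\|\bm U_j\|_{\max}\le\frac{c2^{j/2}\log^3n}n .
\end{equation}
Here $\|\cdot\|_{\max}$ is the largest absolute entry. By Schur complements these are linear matrix inequalities. The certificate is of the kind used for sparse principal components \citep{dA}. Put $\delta_1=(\Delta_*+n^{-1/2})\log n$. In Step 3, take $\hat A_j=I_j$ if $\|\tilde{\bm\theta}_{I_j}\|^2>\mu_2(2^j/n+2^{j/2}\delta_1^2)$, and $\hat A_j=\emptyset$ otherwise.

\begin{thm}\label{comp}
In the setting of Theorem \ref{minimax}, let $p\ge2$ and $m\le n^M$.

(a) Uniformly over $\mathcal M$, with probability tending to one, this estimator satisfies
\[
\|\hat\beta_1-\beta_1\|_2^2\le C\big\{r_n+(\Delta_*\log n)^{8d/(4d+4a+1)}\big\}.
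\]

(b) Let $s_1\ge\sqrt n$. There are a member $Q$ of $\mathcal M$ with all slopes zero and a prior $\Pi$ on $\mathcal M$ with the following properties. Under $\Pi$,
\[
\|\beta_1\|_2^2\ge c\,(\Delta_*/\log^{3/2}n)^{8d/(4d+4a+1)} .
\]
Uniformly over polynomials $T$ of degree at most $\log^2n$ in the data,
$|\E_\Pi T-\E_QT|\le o(1)\sqrt{\mathrm{Var}_QT}$.
\end{thm}

Part (b) is the customary evidence that no polynomial-time method does substantially better \citep{KWB}. It is not a proof of hardness. It suggests that efficient estimators attain $r_n$ only up to sparsity about $\sqrt n\,N_*^{1/4}$. For $d=a=1$, the computational and statistical thresholds are $n^{11/20}$ and $n^{3/5}$, up to logarithms. A related barrier for testing linear functionals is due to \citet{XH}.

\subsection{Choice of Tuning Parameters}
The scales may be taken as root mean squares of the $v_{l\nu}$ over a further independent subsample of size $n$. Since $\log(mN)=o(n)$, Bernstein's inequality puts all of them within constant factors of the true scales, with probability tending to one. Conditionally on that subsample, (B2) and (B3) hold with a larger $M$, and $\Delta$ changes by a bounded factor. So the value of $a>0$ need not be known.

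By (\ref{free}), a charge $\delta$ of order $\sqrt{\log n/n}$ costs nothing. It suffices whenever $\Delta+\eta=O(n^{-1/2})$.

If $a>0$ and the Besov ball is known but the sparsity is not, take $\delta=0$ and project each level of $\hat\beta_l$ onto the ball (\ref{level}). By (\ref{basic}) and (\ref{excess}) below, the squared error at level $j$ is then at most $C\{\mathcal R_j+\min(2^{-2jd'},2^{2ja}\delta_0^2)\}$. Summing as in Section \ref{pf1} gives the rate $r_n^*$ again.

\section{Discussion}
We have found the minimax rate for one slope in functional quantile regression with many predictors. After correction, the other predictors act like a deterministic perturbation of size $\Delta$ in an inverse problem. This accounts for the second term of (\ref{new}) and for the limit on adaptation.

Some questions remain open. For the class $\mathcal M'$ with moderate $m$, Theorem \ref{upper} is optimal as long as it gives $r_n$. Beyond that range we have a matching lower bound only for the very large $m$ of Theorem \ref{minimax}. Our analysis, like that of \citet{Yu}, takes the errors to be identically distributed, and heteroscedastic errors would require density weights in Step 2. Finally, we have not optimized the constants $\mu_1$ and $\mu_2$ or studied the method numerically.

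\section{Appendix}
Constants $c,C$ may change from line to line, and $n$ is large. In Lemmas \ref{net}--\ref{corr} the constants depend only on $M,K,q_0$ and, where relevant, $\mu_1$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] An average of $n$ independent centered variables with bounded sub-exponential norms exceeds $C(\sqrt{x/n}+x/n)$ in absolute value with probability at most $2e^{-x}$ \citep[Theorem 2.8.1]{Ver}.
\item[(F2)] Let $(\phi_i,\bm z_i)$ be i.i.d., where $\phi_i$ is a $1$-Lipschitz function with $\phi_i(0)=0$. Let $\iota_i$ be independent random signs. For $\kappa\ge1$,
\[
\Big\|\sup_{\bm h\in H}\Big|\sum_i\{\phi_i(\bm z_i^T\bm h)-\E\phi_i(\bm z_i^T\bm h)\}\Big|\Big\|_{L^\kappa}
\le4\Big\|\sup_{\bm h\in H}\Big|\sum_i\iota_i\bm z_i^T\bm h\Big|\Big\|_{L^\kappa}
\]
\citep[Lemma 6.3 and Theorem 4.12]{LT}.
\item[(F3)] Martingale differences $X_i$ satisfy $\|\sum_iX_i\|_{L^\kappa}^2\le\kappa\sum_i\|X_i\|_{L^\kappa}^2$ for $\kappa\ge2$ \citep[Theorem 2.1]{Rio}.
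\end{enumerate}

\subsection{Auxiliary Lemmas}
For a set $B$ of functional coordinates, let $\bar B$ be $B$ together with the free coordinates. Let $m(B)$ be the number of predictors that $B$ meets, and put
\[
\omega(B)=n\lambda_1^2|B|+n\lambda_2^2\{1+m(B)\}.
\]
Then $|B|\le\omega(B)$ and $|A|\le w(A)\le2n$. Moreover,
\begin{equation}\label{kraft}
\sum_Ae^{-3w(A)}\le4,\qquad\sum_Be^{-\omega(B)}\le\frac e{mn}.
\end{equation}
For the first bound, consider the sets $A\subset I_j$ of size $i\ge1$. There are at most $e^{w(A)}$ of them, and $2w(A)\ge i+j\log2$. So the sum is at most $\prod_j(1+2^{-j}\sum_{i\ge1}e^{-i})\le4$. The second sum equals $(mn)^{-1}[1+(mn)^{-1}\{(1+1/(eN))^N-1\}]^m$, which is at most $e/(mn)$.

\begin{lem}\label{net}
Suppose $\E\exp(\bm h^T\bm g)\le\exp(C\|\bm h\|^2/n)$ for all $\bm h$, and let $t\ge1$. If $\bm g\in\mathbb R^{N_0}$, then with probability at least $1-Ce^{-t}$,
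\[
\|\bm g_A\|^2\le C\{w(A)+t\}/n\quad\text{for all }A.
\]
If $\bm g\in\mathbb R^D$, the same holds with $\bm g_{\bar B}$ and $\omega(B)$.
\end{lem}
\begin{proof}
The norm $\|\bm g_A\|$ is at most twice the maximum of $\bm h^T\bm g$ over a $1/2$-net of the unit sphere of $\mathbb R^A$. The net has at most $5^{|A|}$ points. Apply the Chernoff bound with failure probability $e^{-5w(A)-t}$ at each point, and sum using (\ref{kraft}). The second case is the same, since $|\bar B|\le\omega(B)+q_0+1$.
\end{proof}

\begin{lem}\label{dual}
If $\|\bm g_{\bar B}\|^2\le c^2\omega(B)/n+x^2$ for all $B$, where $c>0$ and $x\ge0$, then $|\bm g^T\bm h|\le c\|\bm h\|_*+x\|\bm h\|$ for all $\bm h$.
\end{lem}
\begin{proof}
By scaling, take $c=1$. Soft-threshold each functional coordinate of $\bm g$ at $\lambda_1$. Then shrink the norm of each block by $\lambda_2$, stopping at zero. Call the result $\bm g'$, and let $B$ be its functional support. By construction, $|(\bm g-\bm g')^T\bm h|\le P(\bm h)$. Using $(u-v)^2\le u^2-v^2$ for $u\ge v\ge0$ at both stages,
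\[
\|\bm g'\|^2\le\|\bm g_{\bar B}\|^2-\lambda_1^2|B|-\lambda_2^2m(B)\le\lambda_2^2+x^2 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The target of (\ref{pilot}) has intercepts $\alpha+\xi_k$. For a deviation $\bm h\in\mathbb R^{D+K-1}$ from the target, let $\bm h^{(k)}\in\mathbb R^D$ be $\bm h$ with all intercepts but the $k$th removed. The next proof uses the convexity argument of \citet{vdG}.

\begin{lem}\label{pil}
With probability at least $1-1/n$, the error $\check{\bm h}$ of every solution of (\ref{pilot}) satisfies
\[
\|\check{\bm h}\|^2+\max_k\|\check{\bm h}^{(k)}\|_*\le C(\Delta+\eta^2).
\]
\end{lem}
\begin{proof}
Until the last line, the constants do not depend on $\mu_1\ge1$. Let $L_n(\bm h)$ be the increment of the loss in (\ref{pilot}) from the target. Consider the compact convex set
\[
H=\{\bm h:\|\bm h\|^2+\mu_1P(\bm h)\le\varrho^2\},\qquad\varrho=C_1(\eta+\mu_1\sqrt\Delta)\to0 .
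\]

Given the covariates, the increment of one summand has mean
\[
\int_0^{x}\{F(\xi_k+u-\varepsilon^*)-\tau_k\}\,du\ge\tfrac12f(\xi_k)x^2-\tfrac16M|x|^3-M|\varepsilon^*||x|,\qquad x=\bm z^T\bm h^{(k)} .
\]
By (B1), (B2) and $\varrho\to0$, it follows that $\E L_n(\bm h)\ge c\|\bm h\|^2-C\eta\varrho$ on $H$, with $0<c\le1$.

Apply Lemmas \ref{net} and \ref{dual} to $\bm g=n^{-1}\sum_i\iota_i\bm z_i$. With probability at least $1-Ce^{-t}$,
\[
\sup_H|\bm g^T\bm h^{(k)}|\le C\big(\varrho^2/\mu_1+\lambda_2\varrho+\varrho\sqrt{t/n}\big).
\]
Integrate this tail with $\kappa=\log n\le n\lambda_2^2$, and use (F2) for each $k$. The $L^\kappa$ norm of $\sup_H|L_n-\E L_n|$ is then at most $C(\varrho^2/\mu_1+\lambda_2\varrho)$. By Markov's inequality, the supremum exceeds $e$ times this bound with probability at most $1/n$.

For the penalty, let $B=\{(l,\nu):|\theta_{l\nu}|>\lambda_1\}$. The triangle and Cauchy--Schwarz inequalities give
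\begin{align*}
P(\bm\theta+\bm h)-P(\bm\theta)&\ge P(\bm h)-2\lambda_1\|\bm h_B\|_1-2\lambda_1\|\bm\theta_{B^c}\|_1-2\lambda_2\sum_{l:\,\beta_l\ne0}\|\bm h_l\|\\
&\ge P(\bm h)-4\sqrt\Delta\,\|\bm h\|-2\Delta .
\end{align*}

On the boundary of $H$, the increment of the objective is therefore at least
\[
(c-C/\mu_1)\varrho^2-C(\eta+\mu_1\sqrt\Delta)\varrho-2\mu_1\Delta .
\]
This is positive when $\mu_1\ge2C/c$ and $C_1$ is large. By convexity, minimizers exist and all lie in $H$. Finally, $\lambda_2\|\check{\bm h}\|\le\Delta+\|\check{\bm h}\|^2$.
\end{proof}

\begin{lem}\label{feas}
The matrix $\bm W^0=\bm E\bm\Sigma^{-1}\bm Z^T$ satisfies $\mathcal C(\bm W^0)\le C$ with probability at least $1-C/(mn)$.
\end{lem}
\begin{proof}
For a unit vector $\bm v$, (B2) gives $\E\exp(\|\bm v^T\bm W^0\|^2/M^4)\le2^n$. A net of at most $5^{N_0}\le5^n$ points then shows that $\|\bm W^0\|_{\op}\le C\sqrt n$, except with probability $e^{-n}\le1/(mn)$.

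Here $\bm G=\bm E\bm\Sigma^{-1}(\bm Z^T\bm Z/n-\bm\Sigma)$, so (F1) applies to $\bm v^T\bm G\bm h$ for unit vectors $\bm v$ and $\bm h$. Use it with $x=6\{w(A)+\omega(B)\}$ on $1/4$-nets of the spheres of $\mathbb R^A$ and $\mathbb R^{\bar B}$. There are at most $9^{|A|+|\bar B|}$ pairs of net points. By (\ref{kraft}), with probability at least $1-C/(mn)$,
\begin{equation}\label{sub}
\|\bm G_{A,\bar B}\|_{\op}^2\le C\{w(A)+\omega(B)\}/n
\end{equation}
for all $A$ and all $B$ with $\omega(B)\le3n$.

Now let $\omega(B)>3n$. List the elements of $B$ by predictor. Give each the cost $n\lambda_1^2$, plus $n\lambda_2^2$ if it is the first of its predictor. Each cost is at most $n$, and the total is at most $\omega(B)$. Cut the list into consecutive pieces $B_i$ of cost at most $2n$, all but the last of cost above $n$. There are at most $1+\omega(B)/n$ pieces, and $\omega(B_i)\le2n+2n\lambda_2^2\le3n$. Hence
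\[
\|\bm G_{A,\bar B}\|_{\op}^2\le\sum_i\|\bm G_{A,\bar B_i}\|_{\op}^2\le C\omega(B)/n ,
\]
and (\ref{sub}) holds for every $B$. Apply Lemma \ref{dual} to $\bm g=\bm G^T\bm v$, for each unit vector $\bm v$ supported on $A$, to obtain (\ref{weights}).
\end{proof}

\begin{lem}\label{corr}
Let $\bm\zeta=\tilde{\bm\theta}-(\theta_{l\nu})_{\nu\le N_0}$. Then
\begin{equation}\label{key}
\|\bm\zeta_A\|^2\le C_0\{w(A)/n+\delta_0^2\}\quad\text{for all }A,
\end{equation}
except on two events. One does not depend on $l$ and has probability at most $C/n$. The other has probability at most $C\{e^{-t}+1/(mn)\}$.
\end{lem}
\begin{proof}
Condition on a first half for which Lemma \ref{pil} holds. Put
\[
x_{ik}=\bm z_i^T\check{\bm h}^{(k)},\qquad\bar f=\frac1K\sum_kf(\xi_k),\qquad\bar{\bm h}=\frac1K\sum_kf(\xi_k)\check{\bm h}^{(k)} .
\]
Then $\check\varepsilon_{ik}=\varepsilon_i-\xi_k+\varepsilon_i^*-x_{ik}$. Given the covariates, $\Psi_i$ has mean
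\[
\frac1K\sum_k\{\tau_k-F(\xi_k+x_{ik}-\varepsilon_i^*)\}=-\bm z_i^T\bar{\bm h}+\Gamma_i,\qquad
|\Gamma_i|\le C\big(|\varepsilon_i^*|+\max_kx_{ik}^2\big).
\]
Let $\bm\Psi^\circ$ be $\bm\Psi$ minus its conditional mean. Since $\bm E\bar{\bm h}=\bar f\bm E\check{\bm h}^{(1)}$,
\begin{equation}\label{decomp}
\bm\zeta=(1-\bar f/\hat f)\bm E\check{\bm h}^{(1)}+\hat f^{-1}\big(-\bm G\bar{\bm h}+\bm W\bm\Gamma/n+\bm W\bm\Psi^\circ/n\big).
\end{equation}
We bound the four terms in turn.

Because $f$ is Lipschitz, $|\E\hat f-\bar f|\le C(\varsigma_n+\|\check{\bm h}\|+\eta)$. Hoeffding's inequality gives $\Pr(|\hat f-\E\hat f|>\varsigma_n)\le2\exp(-8n\varsigma_n^4)\le2/n$. Outside this event $\hat f\ge c$, and the first term has norm at most $C(\varsigma_n^2+\Delta+\eta^2)\le C\delta_0$.

By Lemma \ref{feas}, the minimizer $\bm W$ has $\mathcal C(\bm W)\le C$. Lemma \ref{pil} then gives $\|(\bm G\bar{\bm h})_A\|\le C\{\Delta+\eta^2+\sqrt{w(A)/n}\}$.

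By Chebyshev's inequality, with probability at least $1-C/n$, we have $n^{-1}\sum_i(\varepsilon_i^*)^2\le2\eta^2$ and $n^{-1}\sum_ix_{ik}^4\le C\|\check{\bm h}\|^4$ for every $k$. Thus $\|\bm W\bm\Gamma/n\|\le C\|\bm\Gamma\|/\sqrt n\le C(\eta+\Delta)$.

Given the covariates, $\bm W$ is fixed and the $\Psi_i^\circ$ are independent, centered and bounded by one. By Hoeffding's lemma, Lemma \ref{net} applies to $\bm W\bm\Psi^\circ/n$.

Only Lemma \ref{feas} and this last step involve $l$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}\label{pf1}
We drop the index $l$, work on the event (\ref{key}), and take $\mu_2\ge3C_0$.

{\it An oracle inequality.} Fix $j$ and $A\subset I_j$. Write $\hat A=\hat A_j$ and $U_j=A\cup\hat A$. The squared error at level $j$, in the standardized scale, is
\[
\mathcal E_j=\|\bm\zeta_{\hat A}\|^2+\|\bm\theta_{I_j\setminus\hat A}\|^2\le\|\bm\zeta_{\hat A}\|^2+\|\bm\theta_{I_j\setminus A}\|^2+\|\bm\theta_{A\setminus\hat A}\|^2 .
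\]
By (\ref{select}), $\|\tilde{\bm\theta}_{A\setminus\hat A}\|^2\le\|\tilde{\bm\theta}_{\hat A\setminus A}\|^2+\mathrm{pen}(A)-\mathrm{pen}(\hat A)$. Therefore
\[
\|\bm\theta_{A\setminus\hat A}\|^2\le2\|\bm\zeta_{A\setminus\hat A}\|^2+4\|\bm\zeta_{\hat A\setminus A}\|^2+4\|\bm\theta_{I_j\setminus A}\|^2+2\,\mathrm{pen}(A)-2\,\mathrm{pen}(\hat A).
\]
The function $x\log(e2^j/x)$ is increasing and concave on $[0,2^j]$, so $\mathrm{pen}(U_j)\le\mathrm{pen}(A)+\mathrm{pen}(\hat A)$. It follows that
\begin{equation}\label{basic}
\mathcal E_j\le5\|\bm\theta_{I_j\setminus A}\|^2+4\,\mathrm{pen}(A)+\mathcal D_j,\qquad
\mathcal D_j=\{5\|\bm\zeta_{U_j}\|^2-2\,\mathrm{pen}(U_j)\}_+ .
\end{equation}
Choose one set $A$ at each level, and apply (\ref{key}) to the union of those $U_j$ for which $\mathcal D_j>0$. These sets are nonempty, and $w$ is additive over levels. Hence
\begin{equation}\label{excess}
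\sum_j\mathcal D_j\le5C_0(\delta_0^2-\delta^2)_+ .
\end{equation}
Define
\[
\mathcal R_j=\min_{A\subset I_j}\big\{\|\bm b_{I_j\setminus A}\|^2+2^{2ja}w(A)/n\big\}.
\]
In (\ref{basic}), use the minimizer if $2^{ja}\delta\le\|\bm b_{I_j}\|$, and use $A=\emptyset$ otherwise. By (B3), (\ref{level}) and Parseval's identity,
\[
\|\hat\beta-\beta\|_2^2\le C\sum_{j\le J_0}\big\{\mathcal R_j+\min(2^{-2jd'},2^{2ja}\delta^2)\big\}+CN_0^{2a}(\delta_0^2-\delta^2)_++\sum_{\nu>N_0}b_\nu^2 .
\]
For $a>0$ and $\delta>0$, split the sum of minima at $2^{j(d'+a)}=1/\delta$. Both parts are geometric, and their total is at most $C\delta^{2d'/(d'+a)}$. The choice $A=I_j$ gives $\mathcal R_j\le2^{j(2a+1)}/n$, so $\sum_j\mathcal R_j\le CN_0^{2a+1}/n$. It remains to prove that $\sum_j\mathcal R_j\le Cr_n$. This calculation is of a familiar kind; compare \citet{JP}.

{\it Dense zone.} Choose $j_*$ with $2^{j_*}\asymp N_*$, and choose $\upsilon>2a$ with $\upsilon\pi<d'$. The levels $j\le j_*$ contribute at most $C2^{j_*(2a+1)}/n\le Cr_n$. At level $j=j_*+i$, $i\ge1$, let $A$ index the $\lfloor2^{j_*-\upsilon i}\rfloor$ largest coefficients. For $p<2$, the remaining ones are at most $(|A|+1)^{-1/p}\|\bm b_{I_j}\|_p$ in size. Together with (\ref{level}) for $p\ge2$, this gives
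\[
\|\bm b_{I_j\setminus A}\|\le R2^{-jd'}(|A|+1)^{-\pi}\le R2^{-j_*d}2^{-i(d'-\upsilon\pi)} .
\]
Also $2^{2ja}w(A)/n\le Cr_n\,i\,2^{-i(\upsilon-2a)}$. Both bounds are summable in $i$, and $2^{-2j_*d}\asymp r_n$.

{\it Critical and sparse zones.} Here $p<2$. Take $A=\{\nu\in I_j:b_\nu^2>2^{2ja}\log n/n\}$. Since $w(A)\le|A|\log(en)$,
\begin{align*}
\mathcal R_j&\le C\sum_{\nu\in I_j}\min\big(b_\nu^2,\ 2^{2ja}\log n/n\big)\\
&\le C\min\big\{2^{-2jd'},\ R_j^p\,2^{jp(2a\pi-d')}(\log n/n)^{1-p/2}\big\}.
\end{align*}
If $d'<2a\pi$, split the sum at $2^{j(d'+a)}=\sqrt{n/\log n}$ to obtain $Cr_n$. If $d'=2a\pi$, then $1-p/2=d'/(d'+a)$, and $\sum_{j\le J_0}R_j^p\le C(\log n)^{(1-p/q)_+}$ by H\"older's inequality. This proves (\ref{main}).

For $t\ge\log(mn)$, a union bound gives (\ref{key}) for all $l$. If $\beta_l=0$ and $\delta\ge\delta_0$, then $\|\tilde{\bm\theta}_A\|^2=\|\bm\zeta_A\|^2<\mathrm{pen}(A)$ for every nonempty $A$. Thus $\hat\beta_l=0$. \qed

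\medskip
{\it Proof of (\ref{Delta}).} Put $p_1=\min(p,1)$ and $\upsilon=d+a+1/2$. Then $p_1\upsilon>1$, and $\|\bm\theta_{I_j}\|_{p_1}\le C2^{-j(\upsilon-1/p_1)}$. Since $\min(\lambda_1^2,\lambda_1|\theta|)\le\lambda_1^{2-p_1}|\theta|^{p_1}$, level $j$ contributes at most
\[
C2^j\lambda_1^2\min\{1,(2^{-j\upsilon}/\lambda_1)^{p_1}\}.
\]
Splitting at $2^{-j\upsilon}=\lambda_1$ gives $C\lambda_1^{2-1/\upsilon}$. \qed

\subsection{Proofs of Theorems \ref{minimax} and \ref{adapt}}
{\it Upper bound.} By (\ref{Delta}), $\Delta\le C\Delta_*+o(n^{-1/2})$ uniformly over $\mathcal M$. The same holds over $\mathcal M'$, where the condition on $m$ makes (\ref{Delta}) at most $C\log m/n$. Take $t=\log n$, so that $\delta_0\le C(\Delta_*+\sqrt{\log n/n})$. Since $N_0>n/2$ and $d'+a>1/2$, we have $N_0^{-2d'}\le Cn^{-d'/(d'+a)}$. Theorem \ref{upper} and (\ref{free}) give the claim.

For the lower bounds, we take $x_l=\sum_{\nu\le N}\sigma_{l\nu}z_{l\nu}\psi_\nu$, so that $\eta=0$, and we set $\alpha=0$ and $\bm\gamma=0$. Unless stated otherwise, the nonconstant coordinates of $\bm z$ are independent standard normals. The constant $c_0\le1/4$ is small enough for the slopes below to lie in $B^d_{p,q}(R)$. It suffices to bound the risk below by each term of $r_n^*$ separately.

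{\it The term $r_n$.} Let $\varepsilon\sim N(0,1)$ and $\beta_2=\dots=\beta_m=0$. Take disjoint cells of indices, each inside one level. In a cell of size $L\ge4$, set $\theta_{1\nu}=c_0\sqrt{\log L/n}$ at one uniformly chosen position, independently over cells. All other coefficients are zero. Then $S=\|\beta_1\|_2^2$ is not random.

Given the other cells, two positions in one cell have Kullback--Leibler divergence $2c_0^2\log L$. By Fano's inequality, any guess of the position fails with probability at least $1-2c_0^2-\log2/\log L\ge1/4$. When the nearest-point guess fails, the squared error on the cell is at least half the square of its nonzero coefficient. So every estimator has Bayes risk at least $S/8$. Projecting the estimator onto the ball of radius $\sqrt S$ does not increase its loss, and it makes the loss at most $4S$. Hence the loss is at least $S/16$ with probability at least $1/64$.

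The following choices give $S\asymp r_n$. All of them use levels with $2^j\le n$.
\begin{itemize}
\item In the dense zone, cut one level with $2^j\asymp N_*$ into cells of size $4$. Then $R_j\le Cc_0$.
\item In the sparse zone, and in the critical zone with $q\le p$, use one whole level with $2^{j(d'+a)}\asymp\sqrt{n/\log n}$ as a single cell. Again $R_j\le Cc_0$.
\item In the critical zone with $q>p$, we have $p(d'+a)=2a$. Fix $p/(4a+2)<\upsilon_1<\upsilon_2<p/(4a)$. In each level with $n^{\upsilon_1}\le2^j\le n^{\upsilon_2}$, form
\[
\big\lfloor2^{-2ja}(n/\log n)^{p/2}(\log n)^{-p/q}\big\rfloor\ge1
\]
cells of the largest possible common size $L$. Then $\log L\asymp\log n$ and $R_j\le Cc_0(\log n)^{-1/q}$. The number of levels is of order $\log n$, so $S\asymp(\log n/n)^{1-p/2}(\log n)^{1-p/q}$.
\end{itemize}

{\it A Gaussian identity.} Under $Q$, let $\bm X$ and $\bm V$ be independent standard normal vectors. For $\|\bm c\|<1$ and a unit vector $\bm w$, consider the Gaussian law with the same marginals and $\mathrm{Cov}(\bm X,\bm V)=\bm c\bm w^T$. By Mehler's formula, its likelihood ratio with respect to $Q$ is
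\[
\sum_{i\ge0}\|\bm c\|^iH_i(\bm c^T\bm X/\|\bm c\|)\,H_i(\bm w^T\bm V),
\]
where the $H_i$ are the orthonormal Hermite polynomials. For standard normals $g,g'$ with correlation $x$, we have $\E H_i(g)H_{i'}(g')=x^i\mathbf 1(i=i')$. So the likelihood ratios $\Lambda$ of $2n$ observations satisfy
\begin{equation}\label{mehler}
\E_Q\Lambda_{\bm c,\bm w}\Lambda_{\bm c',\bm w'}=(1-x)^{-2n}=\sum_{i\ge0}\binom{2n+i-1}ix^i,\qquad x=(\bm c^T\bm c')(\bm w^T\bm w').
\end{equation}
The $i$th term is the inner product of the Hermite components of degree $2i$.

{\it The term in $\Delta_*$.} We adapt the mixture construction of \citet{CG}. Form $s_*$ disjoint cells of size $L$ among the coordinates of the other predictors, in one of two ways.
\begin{enumerate}
\item[(i)] Use all coordinates of predictors $2,\dots,s_2+1$, with $s_*=s_1$ and $L=\lfloor s_2N/s_1\rfloor$. Then $\log(L/s_*)\asymp\log n$.
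\item[(ii)] If $m\ge n^3$, use the coordinates $(l,1)$, $l\ge2$, with $s_*=s_2$ and $L=\lfloor(m-1)/s_2\rfloor$. Then $\log(L/s_*)\asymp\log m$.
\end{enumerate}
Put $\varphi^2=s_*\log(L/s_*)/(16n)$. When $m<n^3$, we have $s_2\log m\le3s_1\log n$. So one of the two choices always gives $\varphi^2\asymp\Delta_*$. For $\mathcal M'$ we use (ii). By (\ref{free}), we may assume that $\varphi^2\ge n^{-1/2}$.

Let $\bm V$ collect the coordinates in the cells. Let $\bm w$ have one entry $s_*^{-1/2}$ in each cell, at independent uniform positions, and zeros elsewhere. For an independent copy $\bm w'$, the variable $s_*\bm w^T\bm w'$ is binomial with parameters $(s_*,1/L)$.

Let $j$ be the largest integer with $2^{j(d'+a)}\varphi^2\le c_0$, so that $2^j\le n$. Let $\bm v\in\mathbb R^{I_j}$ be a unit vector with one nonzero entry if $p\le2$, and with equal entries if $p>2$. Put $X=\bm v^T\bm z_{1,I_j}$. With $g,g'$ standard normal and independent of the remaining variables, define
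\begin{align*}
Q:&\quad X\sim N(0,1)\text{ independent of }\bm V,&y&=\varphi^2X+\sqrt{1-\varphi^4}\,g';\\
Q_{\bm w}:&\quad X=\varphi\,\bm w^T\bm V+\sqrt{1-\varphi^2}\,g,&y&=\varphi\,\bm w^T\bm V+\sqrt{1-\varphi^2}\,g' .
\end{align*}
The design eigenvalues lie in $[1-\varphi,1+\varphi]$, and all these models belong to $\mathcal M$. Under (ii) they also belong to $\mathcal M'$, because $\varphi\to0$. Under $Q_{\bm w}$ the first slope is zero. Under $Q$ the other slopes are zero, and the first slope $\beta^Q$ has
\[
\|\beta^Q\|_2^2=2^{2ja}\varphi^4\asymp\Delta_*^{2d'/(d'+a)} .
\]

The pair $(X,y)$ has the same law in all these models, and $X-y$ is independent of $(X+y,\bm V)$ in each. Thus (\ref{mehler}) applies to the standardized $X+y$, with $\|\bm c\|^2=2\varphi^2/(1+\varphi^2)$. Let $\bar Q$ be the mixture over $\bm w$ of the laws of the sample. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$,
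\[
1+\chi^2(\bar Q,Q)\le\E\exp(8n\varphi^2\bm w^T\bm w')\le\big(1+\sqrt{L/s_*}\,/L\big)^{s_*}\le\exp\sqrt{s_*/L}\to1 .
\]
The total variation distance therefore tends to zero. For every estimator $\bar\beta$,
\[
Q\big(\|\bar\beta-\beta^Q\|_2\ge\|\beta^Q\|_2/2\big)+\bar Q\big(\|\bar\beta\|_2\ge\|\beta^Q\|_2/2\big)\ge1-o(1).
\]
This completes the proof of Theorem \ref{minimax}. Under the hypothesis of Theorem \ref{adapt}, the first probability tends to zero. The second then tends to one under some sequence of models $Q_{\bm w}$, which proves that theorem. \qed

\subsection{Proof of Theorem \ref{comp}}
(a) We first show that $\bm W^0$ is feasible in (\ref{sdp}) with bounded $c$. Its operator norm was bounded in Lemma \ref{feas}. Write $\bm G_j=n^{-1}\sum_i\bm Y_i$, where $\bm Y_i$ consists of the rows $I_j$ of $\bm E\bm\Sigma^{-1}\bm z_i\bm z_i^T-\bm E$. These matrices are i.i.d.\ and centered. For unit vectors $\bm v,\bm h$ and $\kappa\ge2$, (B2) gives $\|\bm v^T\bm Y_i\bm h\|_{L^\kappa}\le C\kappa$. In particular, $\E\bm G_j^T\bm G_j\preceq C2^jn^{-1}\bm I$.

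Take $\bm U_j=\bm G_j^T\bm G_j-\E\bm G_j^T\bm G_j$. With $\bm S_i=\sum_{i'<i}\bm Y_{i'}$,
\[
n^2\bm U_j=\sum_i\big(\bm Y_i^T\bm S_i+\bm S_i^T\bm Y_i+\bm Y_i^T\bm Y_i-\E\bm Y_i^T\bm Y_i\big),
\]
which is a sum of martingale differences. By (F3), each entry of $\bm S_i$ has $L^\kappa$ norm at most $C\kappa^{3/2}\sqrt n$. The Euclidean length of each column of $\bm S_i$ therefore has $L^\kappa$ norm at most $C\kappa^{3/2}\sqrt{n2^j}$. Conditioning on $\bm S_i$, each entry of the $i$th difference has $L^\kappa$ norm at most
\[
C\kappa^{5/2}\sqrt{n2^j}+C\kappa^22^j\le C\kappa^{5/2}\sqrt{n2^j}.
\]
By (F3) again, each entry of $\bm U_j$ has $L^\kappa$ norm at most $C\kappa^32^{j/2}/n$. Let $\kappa$ be a large multiple of $\log n$. Markov's inequality and a union bound over polynomially many entries give feasibility with probability at least $1-C/n$.

Since $\lambda_1^2,\lambda_2^2\ge\log n/n$, we have $\|\bar{\bm h}\|_1^2\le Cn\|\bar{\bm h}\|_*^2/\log n$. For the solution of (\ref{sdp}), Lemma \ref{pil} now gives
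\[
\|\bm G_j\bar{\bm h}\|^2\le C2^j\|\bar{\bm h}\|^2/n+\|\bm U_j\|_{\max}\|\bar{\bm h}\|_1^2\le C(2^j/n+2^{j/2}\delta_1^2).
\]
The other terms of (\ref{decomp}) are bounded as before. For large $\mu_2$, it follows that $\|\bm\zeta_{I_j}\|\le\epsilon_j$ for all $j$, where $4\epsilon_j^2=\mu_2(2^j/n+2^{j/2}\delta_1^2)$. A retained level has $\|\bm\theta_{I_j}\|\ge\epsilon_j$, and a discarded level has $\|\bm\theta_{I_j}\|\le3\epsilon_j$. So the standardized error at level $j$ is at most $3\min(\|\bm\theta_{I_j}\|,\epsilon_j)$, and
\begin{align*}
\|\hat\beta_1-\beta_1\|_2^2&\le C\sum_j\min\big(2^{-2jd},\ 2^{j(2a+1)}/n+2^{j(2a+1/2)}\delta_1^2\big)+CN_0^{-2d}\\
&\le C\big(r_n+\delta_1^{8d/(4d+4a+1)}\big).
\end{align*}
The part $n^{-1/2}\log n$ of $\delta_1$ contributes $o(r_n)$.

(b) Under $Q$, let $y$ and the nonconstant coordinates of $\bm z$ be independent standard normals. Take $\bm V$, $\bm w$ and $L$ from construction (i). Put
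\[
i_0=\lfloor\log^2n\rfloor,\qquad\varphi^2=\frac{s_1}{12en},\qquad x=\varphi^2i_0^{-1/4}\asymp\Delta_*/\log^{3/2}n .
\]
Let $j$ be the largest integer with $2^{j(d+a+1/4)}x\le c_0$, and put $\varphi_1^2=\varphi^2\sqrt{|I_j|/i_0}$. Since $d+a>1/2$ and $s_1\ge\sqrt n$, we have $2^j\le x^{-4/3}\le n$ and $\varphi_1^2\le x^{1/3}\to0$.

Let $\bm v\in\mathbb R^{I_j}$ have independent symmetric entries $\pm|I_j|^{-1/2}$, independent of $\bm w$. Use the Gaussian law of (\ref{mehler}) with $\bm X=(y,\bm z_{1,I_j})$ and $\bm c=(\varphi,\varphi_1\bm v)$. Under this law,
\[
y=\frac{\varphi}{1-\varphi_1^2}\big(\bm w^T\bm V-\varphi_1\bm v^T\bm z_{1,I_j}\big)+\varepsilon,
\]
where $\varepsilon$ is Gaussian, independent of $\bm z$, and has variance $1-o(1)$. The model lies in $\mathcal M$, and
\[
\|\beta_1\|_2^2\asymp2^{2j(a+1/4)}x^2\asymp x^{8d/(4d+4a+1)} .
\]

Let $\Pi$ be the resulting prior. Let $\bar\Lambda$ be the projection of its likelihood ratio onto polynomials of degree at most $2i_0$. Fix $1\le i\le i_0$. Khintchine's inequality gives
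\[
\|\bm c^T\bm c'\|_{L^i}\le\varphi^2+\varphi_1^2\sqrt{i/|I_j|}\le2\varphi^2 .
\]
Each factorial moment of the binomial variable $s_1\bm w^T\bm w'$ of positive order is at most $s_1/L\le1$. A set of size $i$ has at most $i^i$ partitions. Hence $\E(\bm w^T\bm w')^i\le(s_1/L)(i/s_1)^i$. Also $\binom{2n+i-1}i\le(3en/i)^i$. By (\ref{mehler}),
\[
\E_Q(\bar\Lambda-1)^2\le\frac{s_1}L\sum_{i=1}^{i_0}\Big(\frac{6en\varphi^2}{s_1}\Big)^i\le\frac{s_1}L\to0 .
\]
Finally, $\E_\Pi T-\E_QT=\E_Q\{(\bar\Lambda-1)(T-\E_QT)\}$, and the Cauchy--Schwarz inequality gives the result. \qed

\end{document}
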